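\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\les}{\lesssim}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}_\mu}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\cost}{\mathsf c}
\allowdisplaybreaks

\title{\bf A double logarithmic correction in the Wasserstein asymptotics for diffusions on closed contact three-manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
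\maketitle

\begin{abstract}
Closed contact sub-Riemannian three-manifolds have Hausdorff dimension four, which is critical for empirical measures of diffusions. For a weighted sub-Laplacian plus a divergence-free drift, with smooth data and a global contact form, we prove that the expected squared quadratic Wasserstein distance between the empirical measure at time $T$ and the invariant measure is $\cost\,(\log T-\log\log T)/T+O(1/T)$, with an explicit $\cost>0$. The relative error of the leading term is therefore exactly of order $\log\log T/\log T$. In contrast with Riemannian four-manifolds, $\cost$ depends on the drift, through its Reeb component.
\end{abstract}

\section{Introduction and main result}

Let $M$ be a closed connected three-manifold with a contact form $\theta$ and a scalar product on the horizontal planes $\ker\theta$. We normalize $\theta$ so that $|\dd\theta(e_1,e_2)|=1$ for horizontal orthonormal $e_1,e_2$. We write $R$ for the Reeb field, $\vol=|\theta\wedge\dd\theta|$ for the Popp volume, $\nabla$ for the horizontal gradient and $\rho$ for the Carnot--Carath\'eodory distance. Given a probability measure $\mu=\e^V\vol$ and a vector field $Z$ with $\dv Z=0$, set
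$$L:=\hat L+Z,\qquad \hat L:=\dv\nabla .$$
All these data are smooth, and $Z$ need not be horizontal. Let $(X_t)_{t\ge0}$ be the diffusion generated by $L$, and $\E^x$ the expectation when $X_0=x$. We study the quadratic Wasserstein distance $\W_2$, with respect to $\rho$, between $\mu$ and
$$\mu_T:=\frac1T\int_0^T\delta_{X_t}\,\dd t .$$

For the same problem on a closed Riemannian manifold of dimension $d$, the order of $\E^x[\W_2^2(\mu_T,\mu)]$ is $1/T$ if $d\le3$, $(\log T)/T$ if $d=4$, and $T^{-2/(d-2)}$ if $d\ge5$ \cite{WZ,W}. In the critical case $d=4$, Trevisan, Wang and Zhu \cite[Theorem 1.1]{TWZ} proved that
\begin{equation}\label{eq:TWZ}
\sup_{x}\bigg|\frac T{\log T}\E^x\big[\W_2^2(\mu_T,\mu)\big]-\frac{\vol(M)}{8\pi^2}\bigg|\les\sqrt{\frac{\log\log T}{\log T}} .
\end{equation}
One may ask how small the error in \eqref{eq:TWZ} can be made, and how general the independence of the limit from $Z$ is. For $n$ independent points on a surface, where the analogue of \eqref{eq:TWZ} is due to \cite{AST,AG}, the double logarithm is regarded as a by-product of smoothing. Indeed, $n$ times the mean cost, minus its logarithmic leading term, was predicted to converge in \cite{CLPS}. On the flat torus this remainder was bounded by $O(\log\log n)$ in \cite{GHO}, and its convergence is obtained in the recent preprint \cite{Xu}.

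There is a difference between the two critical problems. An equiregular sub-Riemannian manifold of Hausdorff dimension two is a Riemannian surface. In Hausdorff dimension four there are two possibilities: Riemannian four-manifolds and contact three-manifolds. They have the same volume growth, Gaussian heat kernel bounds and Sobolev inequality. The closest earlier work in the contact case is \cite[Section 5.4]{W}, on $\mathbf{SU}(2)$ with horizontal drift, where the general theorems of that paper give a lower bound of order $1/T$ and an upper bound of order $(\log T)/T$.\footnote{In the arXiv version of \cite{W} this example is assigned the spectral dimension $d'=3$, which would give the order $1/T$. The heat trace is of order $t^{-2}$ (Lemma \ref{lem:trace}), so the value to be used in \cite[Theorem 2.2]{W} is $d'=4$.}

We determine the cost in the contact case up to $O(1/T)$. Put $\beta:=\theta(Z)$ and
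\begin{equation}\label{eq:c}
\cost(Z):=\int_M\frac{\tanh(\pi\beta/2)}{4\pi\beta}\,\dd\!\vol ,
\end{equation}
the integrand being $1/8$ where $\beta=0$.

\begin{theorem}\label{T1}
On a closed contact three-manifold with smooth data as above, there is $C<\infty$ such that, for all large $T$,
\begin{equation}\label{eq:main}
\sup_{x\in M}\Big|\,T\,\E^x\big[\W_2^2(\mu_T,\mu)\big]-\cost(Z)\big(\log T-\log\log T\big)\Big|\le C .
\end{equation}
\end{theorem}

This sets two limits on results of the type \eqref{eq:TWZ}. First, for every such $M$, $V$ and $Z$,
$$\frac T{\log T}\E^x\big[\W_2^2(\mu_T,\mu)\big]-\cost(Z)=-\big(\cost(Z)+o(1)\big)\frac{\log\log T}{\log T}.$$
For smooth Riemannian data our proof removes the square root from \eqref{eq:TWZ} (Remark \ref{rem:riem}). Hence $\log\log T/\log T$ is the optimal error for a statement covering both geometries. We do not claim that it is attained in the Riemannian one.

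Second, the leading term depends on the drift. We have $\cost(Z)\le\vol(M)/8$, with equality if and only if $Z$ is horizontal. The fields $Z=s\,\e^{-V}R$, $s\in\R$, produce every value in $(0,\vol(M)/8]$. The reason is that $R$ is a bracket of horizontal fields, so it scales like $\hat L$.

Here is a heuristic explanation of the second term in \eqref{eq:main}. In the linearized problem, all dyadic time scales between $1/T$ and $1$ contribute equally to the cost. Together they displace a typical point by a horizontal vector $v$ with $|v|^2$ of order $(\log T)/T$. Moving a point at rest by $z$ in the Reeb direction costs about $|z|$. A point which is already travelling by $v$ achieves the same by bending its path, at an extra cost of about $z^2/|v|^2$. This makes the time scales below $|v|^2$ cheap, and only $\log(1/|v|^2)\approx\log T-\log\log T$ remains.

We start from the heat regularization used in \cite{AST,AG,TWZ}. In Section \ref{sec:lin} we compute the linearized cost and prove the lower bound. The triangle inequality is too crude at this precision. We expand the action of a curve around a gradient field instead, which is a version of the quasi-orthogonality of \cite{GO,GHO}. Section \ref{sec:contr} contains the main new estimate: the regularization costs only $O(1/T)$ in a random Riemannian metric adapted to the displacement. In Section \ref{sec:proof} we convert transport in that metric into horizontal transport, which gives the upper bound.

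Throughout, $T$ is large and
$$\eps:=K(\log T)/T ,$$
where $K\ge1$ is a constant fixed in Lemma \ref{lem:flat}. We write $\PP$ and $\E$ for $\PP^x$ and $\E^x$. The notation $a\les b$ means $a\le Cb$, and $a\sim b$ means $a\les b\les a$. Constants may depend on the data, but not on $T$ or on points of $M$, including the starting point. We write $\mu(g)=\int g\,\dd\mu$, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$.

\section{Asymptotics for the linearized cost and lower bound}\label{sec:lin}

\begin{theorem}\label{T2}
In the setting of Theorem \ref{T1},
$$T\,\E\big[\W_2^2(\mu_T,\mu)\big]\ge\cost(Z)\big(\log T-\log\log T\big)-C .$$
\end{theorem}

We first collect the standard facts that we need. By Darboux's theorem, every $y\in M$ is the origin of coordinates $(w,z)\in\R^2\times\R$ in which
$$\theta=\dd z-\tfrac12\,w\wedge\dd w,\qquad R=\partial_z,\qquad \vol=\dd w\,\dd z,$$
where $w\wedge w'=w_1w_2'-w_2w_1'$. The horizontal planes are spanned by $Y_1=\partial_{w_1}-\frac{w_2}2\partial_z$ and $Y_2=\partial_{w_2}+\frac{w_1}2\partial_z$. We compose finitely many such charts with Heisenberg translations and with linear maps of $w$ of determinant one. This gives, for each $y$, a chart in which $Y_1,Y_2$ are orthonormal at the origin, whose size and derivative bounds are uniform in $y$. We call it the chart at $y$. Comparison with the Heisenberg group gives
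\begin{equation}\label{eq:box}
\rho\big(y,(w,z)\big)\sim|w|+|z|^{1/2},\qquad \mu\big(B(y,r)\big)\sim r^4\quad(r\le1).
\end{equation}
We write $Q_r:=\{|w|\le r,\ |z|\le r^2\}$.

Using a partition of unity, fix finitely many smooth horizontal fields $E_i$ with $\nabla\phi=\sum_i(E_i\phi)E_i$ for all $\phi$. Then $|\nabla\phi|^2=\sum_i(E_i\phi)^2$, and every smooth vector field is a smooth combination of the $E_i$ and $[E_i,E_j]$. For $n\ge2$ we set
$$|\nabla^n\phi|:=\sum_{k=1}^n\ \sum_{i_1,\dots,i_k}|E_{i_1}\cdots E_{i_k}\phi| .$$
Let $P_t,\hat P_t$ be the semigroups of $L,\hat L$, and $p_t,\hat p_t$ their kernels with respect to $\mu$. These are smooth by H\"ormander's theorem. By \cite{JS}, for every $n\ge0$ and $t\in(0,1]$,
\begin{equation}\label{eq:heat}
|\nabla_y^n\hat p_t(x,y)|\le C_n\,t^{-2-n/2}\exp\Big(-\lambda t-\frac{\rho(x,y)^2}{C_nt}\Big).
\end{equation}
Here $\lambda>0$ is a small constant. By the spectral gap, \eqref{eq:heat} holds for all $t>0$ when $n\ge1$. The case $n=0$ and the spectral gap imply \cite{VSC}
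\begin{equation}\label{eq:sob}
\|\phi-\mu(\phi)\|_4\les\|\nabla\phi\|_2 .
\end{equation}
Since $\mu(\phi Z\phi)=0$, Nash's argument applies to $L$ and to its adjoint, and yields
\begin{equation}\label{eq:ultra}
|p_t(x,y)-1|+|\hat p_t(x,y)-1|\les t^{-2}\e^{-\lambda t},\qquad t>0 .
\end{equation}

The smoothed empirical measures and their potentials are
$$u_t:=\int_M\hat p_t(x,\cdot)\,\mu_T(\dd x),\qquad\mu_{T,t}:=u_t\mu,\qquad f_t:=\int_t^\infty(u_s-1)\,\dd s,$$
so that $-\hat Lf_t=u_t-1$ and $\mu(f_t)=0$. We abbreviate
$$f:=f_\eps,\qquad F:=|\nabla f|^2,\qquad S_T:=2\mu_T(f)-\mu(F),$$
and call $S_T$ the linearized cost.

\subsection{Estimate of $\E[S_T]$}

\begin{proposition}\label{prop:S}
We have $|S_T|\les T$ and $\big|T\,\E[S_T]-\cost(Z)\log(1/\eps)\big|\les1$.
\end{proposition}

Since $Z$ is not of lower order than $\hat L$, we keep it in the local model.

\begin{lemma}\label{lem:trace}
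For $s,t\in(0,1]$ and $y\in M$,
$$\int_Mp_s(x,y)\hat p_t(x,y)\,\mu(\dd x)=\frac{\e^{-V(y)}}{16(s+t)^2}\cosh^{-2}\Big(\frac{\pi\beta(y)s}{2(s+t)}\Big)+O\big((s+t)^{-3/2}\big).$$
\end{lemma}

\begin{proof}
The heat kernel of $Y_1^2+Y_2^2$ on the Heisenberg group is \cite{Ga}
$$k_t(w,z)=\frac1{8\pi^2}\int_\R\frac{\xi}{\sinh(\xi t)}\exp\Big(i\xi z-\frac{\xi|w|^2}{4\tanh(\xi t)}\Big)\dd\xi .$$
Thus $k_t(w,z)=t^{-2}k_1(w/\sqrt t,z/t)$, where $k_1$ is a Schwartz function, and
\begin{equation}\label{eq:axis}
k_t(0,z)=\frac1{16t^2}\cosh^{-2}\Big(\frac{\pi z}{2t}\Big).
\end{equation}
In the chart at $y$ we have $L=\sum g^{ij}Y_iY_j+\sum c_iY_i+\beta\partial_z$, with smooth coefficients and $g^{ij}(0)=\delta_{ij}$. Let $\zeta$ be a fixed cutoff equal to one near the origin, and put
$$q_s:=\e^{-V(y)}\,\zeta\,k_s\big(w,z+\beta(y)s\big),\qquad\hat q_t:=\e^{-V(y)}\,\zeta\,k_t(w,z).$$
As $\partial_z$ commutes with $Y_1$ and $Y_2$, the function $k_s(w,z+\beta(y)s)$ solves the heat equation of $Y_1^2+Y_2^2+\beta(y)\partial_z$. The coefficients $g^{ij}$ and $\beta$ differ from their values at the origin by $O(|w|+|z|)$. By scaling, $r_s:=(\partial_s-L)q_s$ therefore satisfies $\|r_s\|_1\les s^{-1/2}$ and $\|r_s\|_\infty\les s^{-5/2}$.

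Since $q_s\mu\to\delta_y$ as $s\to0$, Duhamel's formula gives $q_s-p_s(\cdot,y)=\int_0^sP_{s-a}r_a\,\dd a$. The semigroup contracts $L^1$ and $L^\infty$, and $\|P_{s-a}\|_{1\to\infty}\les s^{-2}$ for $a\le s/2$. Hence
$$\|q_s-p_s(\cdot,y)\|_1\les s^{1/2},\qquad\|q_s-p_s(\cdot,y)\|_\infty\les s^{-3/2},$$
and the same holds for $\hat q_t-\hat p_t(\cdot,y)$.

We now replace the two kernels in the integral by $q_s$ and $\hat q_t$, and then replace $\zeta^2\e^{V-V(y)}$ by $1$. In each error term we estimate the factor with the smaller time in $L^1$ and the other factor in $L^\infty$. This gives $O((s+t)^{-3/2})$. What remains is
$$\e^{-V(y)}\int_{\R^3}k_s\big(w,z+\beta(y)s\big)k_t(w,z)\,\dd w\,\dd z=\e^{-V(y)}k_{s+t}\big(0,\beta(y)s\big),$$
by symmetry and the semigroup property. We conclude by \eqref{eq:axis}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:S}]
Let $I(t):=\iint(\hat p_t-1)\,\dd\mu_T\,\dd\mu_T$. Since $\mu(F)=\mu(f(u_\eps-1))$,
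\begin{equation}\label{eq:SI}
S_T=2\int_\eps^\infty I(t)\,\dd t-\int_{2\eps}^\infty I(t)\,\dd t .
\end{equation}
By \eqref{eq:ultra}, $|S_T|\les1/\eps\le T$.

Put $\Theta_{t,s}(y):=\int p_s(y,y')\hat p_t(y,y')\mu(\dd y')-1$. Applying \eqref{eq:ultra} to the kernel with the larger time gives $\|\Theta_{t,s}\|_\infty\les(s+t)^{-2}\e^{-\lambda(s+t)/2}$. The Markov property and the bound $\|P_r\phi-\mu(\phi)\|_\infty\les\e^{-\lambda r}\|\phi\|_\infty$ give
\begin{align*}
T\,\E[I(t)]&=\frac2T\int_0^T\dd s\int_0^{T-s}P_r\Theta_{t,s}(x)\,\dd r\\
&=2\int_0^\infty\mu(\Theta_{t,s})\,\dd s+O\Big(\frac1T\int_0^\infty(1+s)\|\Theta_{t,s}\|_\infty\,\dd s\Big).
\end{align*}
For $t\ge1$ this is $O(\e^{-\lambda t/2})$. For $t\le1$ we integrate Lemma \ref{lem:trace} against $\mu(\dd y)$ and over $s\le1$. The range $s\ge1$ contributes $O(1)$. The substitution $a=s/(s+t)$ gives
$$\int_0^\infty\frac{2}{16(s+t)^2}\cosh^{-2}\Big(\frac{\pi\beta s}{2(s+t)}\Big)\dd s=\frac1{8t}\int_0^1\frac{\dd a}{\cosh^2(\pi\beta a/2)}=\frac{\tanh(\pi\beta/2)}{4\pi\beta\,t}.$$
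Therefore
\begin{equation}\label{eq:I}
T\,\E[I(t)]=\frac{\cost(Z)}t+O\Big(\frac1{\sqrt t}+\frac1{Tt}\Big),\qquad t\le1 .
\end{equation}
Inserting these estimates in \eqref{eq:SI} proves the claim.
\end{proof}

\subsection{Estimate on $\E[\W_2^2(\mu_T,\mu)-S_T]$}

Let $\Phi_s$ be the flow of $\nabla f$. For a horizontal curve $\gamma:[0,1]\to M$ of finite energy, define its excess by
$$\exc(\gamma)^2:=\int_0^1|\dot\gamma_s-\nabla f(\gamma_s)|^2\,\dd s .$$
We also introduce the reduced cost
$$D(y,x):=\rho(y,x)^2-2f(x)+2f(y)+\int_0^1F(\Phi_sy)\,\dd s,\qquad\mathcal D_T:=\inf_\pi\int D\,\dd\pi,$$
where $\pi$ ranges over the couplings of $\mu(\dd y)$ and $\mu_T(\dd x)$.

\begin{proposition}\label{prop:D}
There are an event $A$ and a random function $\Xi\ge0$ on $M$, with $\E[\mu(\Xi)]\les1/T$, such that
\begin{equation}\label{eq:red}
\big|\E[\W_2^2(\mu_T,\mu)]-\E[S_T]-\E[1_A\mathcal D_T]\big|\les\frac1T
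\end{equation}
and such that, on $A$, for all $x,y\in M$ and every horizontal curve $\gamma$ from $y$ to $x$,
\begin{equation}\label{eq:D}
-\Xi(y)\le D(y,x)\le\tfrac32\exc(\gamma)^2+\Xi(y).
\end{equation}
\end{proposition}

Theorem \ref{T2} follows from Propositions \ref{prop:S} and \ref{prop:D}, because $\mathcal D_T\ge-\mu(\Xi)$ on $A$ and $\log(1/\eps)=\log T-\log\log T-\log K$.

The proof of Proposition \ref{prop:D} takes four lemmas. For smooth $g$ with $\mu(g)=0$, consider the norms
$$\|g\|_{-1}:=\sup_{\|\nabla\phi\|_2\le1}\mu(g\phi),\qquad[g]:=\|g\|_2+\sup_{x\in M}\int_0^1P_s|g|(x)\,\dd s .$$
By \eqref{eq:sob}, $\|g\|_{-1}\les\|g\|_{4/3}$. By \eqref{eq:ultra}, $P_s|g|\les\min\{\|g\|_\infty,s^{-2}\|g\|_1\}$ for $s\le1$. Hence
\begin{equation}\label{eq:interp}
\|g\|_{-1}\les\|g\|_1^{3/4}\|g\|_\infty^{1/4},\qquad[g]\les\|g\|_1^{1/2}\|g\|_\infty^{1/2}.
\end{equation}
The first lemma is the Bernstein inequality of \cite[Lemma 2.6]{TWZ}, which goes back to \cite{Wu,GGW}, adapted to an arbitrary starting point.

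\begin{lemma}\label{lem:bern}
There are $c_0,C>0$ such that, for $g$ as above and $|\xi|[g]\le c_0$,
\begin{equation}\label{eq:laplace}
\E\exp\big(\xi T\mu_T(g)\big)\le C\exp\big(4T\xi^2\|g\|_{-1}^2\big).
\end{equation}
Moreover, for all $p\ge1$,
\begin{equation}\label{eq:mom}
\|\mu_T(g)\|_{L^p(\PP)}\le C\Big(\sqrt{\frac pT}\,\|g\|_{-1}+\frac pT[g]\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\|\phi\|_2=1$. From $\mu(g\phi^2)=2\mu(\phi)\mu(g\phi)+\mu(g(\phi-\mu(\phi))^2)$ and \eqref{eq:sob},
$$|\mu(g\phi^2)|\le2\|g\|_{-1}\|\nabla\phi\|_2+C\|g\|_2\|\nabla\phi\|_2^2 .$$
For small $c_0$ this gives $\mu(\phi(L+2\xi g)\phi)\le8\xi^2\|g\|_{-1}^2$. So the Feynman--Kac semigroup of $L+2\xi g$ has norm at most $\exp(8t\xi^2\|g\|_{-1}^2)$ on $L^2(\mu)$. Since $p_1$ is bounded,
$$\E\exp\Big(2\xi\int_1^Tg(X_s)\,\dd s\Big)\le C\exp\big(8T\xi^2\|g\|_{-1}^2\big).$$
If $c_0\le1/4$, Khasminskii's lemma gives $\E\exp(2|\xi|\int_0^1|g|(X_s)\dd s)\le2$. The Cauchy--Schwarz inequality now proves \eqref{eq:laplace}. For \eqref{eq:mom}, use $|a|^p\le p^p(\e^a+\e^{-a})$ and choose $\xi=\min\{\sqrt{p/T}/\|g\|_{-1},\,c_0/[g]\}$.
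\end{proof}

Let $g$ be $\hat p_t(\cdot,y)-1$, or one of its derivatives of order $n$ along the $E_i$ in the variable $y$. By \eqref{eq:heat}, \eqref{eq:ultra} and \eqref{eq:interp}, $\|g\|_{-1}\les t^{-(n+1)/2}$ and $[g]\les t^{-(n+2)/2}$. Therefore, for all $p\ge1$ and $t>0$,
\begin{equation}\label{eq:u}
\|u_t(y)-1\|_{L^p(\PP)}\le C\Big(\sqrt{\frac p{Tt}}+\frac p{Tt}\Big),
\end{equation}
and, for fixed $p,n\ge1$ and all $t\ge1/T$,
\begin{equation}\label{eq:du}
\big\|\nabla^nu_t(y)\big\|_{L^p(\PP)}\les T^{-1/2}t^{-(n+1)/2},\qquad\big\|\nabla^2f_t(y)\big\|_{L^p(\PP)}\les(Tt)^{-1/2}.
\end{equation}
For the first derivatives of $f_t$ we write
$$E_if_t(y)=\mu_T(g_{i,t}),\qquad g_{i,t}(x):=\int_t^\infty\big(E_i\hat p_s(x,\cdot)\big)(y)\,\dd s .$$

\begin{lemma}\label{lem:grad}
We have $[g_{i,\eps}]\les\eps^{-1/2}$ and $\sum_i\|g_{i,\eps}\|_{-1}^2\sim\log T$. For every fixed $\kappa>0$ and all $t\ge\eps$,
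\begin{equation}\label{eq:expgrad}
\E\exp\big(\kappa|\nabla f_t(y)|/\sqrt\eps\big)\les1 .
\end{equation}
\end{lemma}

\begin{proof}
The triangle inequality gives $[g_{i,t}]\les\int_t^\infty s^{-3/2}\dd s\les t^{-1/2}$. Let $\lambda_j$ be the positive eigenvalues of $-\hat L$, with orthonormal eigenfunctions $\phi_j$. Then
\begin{equation}\label{eq:spec}
\sum_i\|g_{i,t}\|_{-1}^2=\sum_j\frac{\e^{-2\lambda_jt}}{\lambda_j^3}|\nabla\phi_j(y)|^2=4\int_t^\infty(s-t)^2\|\nabla_y\hat p_s(\cdot,y)\|_2^2\,\dd s .
\end{equation}
By \eqref{eq:heat}, $\|\nabla_y\hat p_s(\cdot,y)\|_2^2\les s^{-3}\e^{-\lambda s}$. So \eqref{eq:spec} is $O(\log T)$ for $t\ge\eps$. Now apply \eqref{eq:laplace} with $\xi$ a fixed multiple of $\pm1/(T\sqrt\eps)$. This is allowed since $|\xi|[g_{i,t}]\les1/\log T$, and it gives \eqref{eq:expgrad}.

For the lower bound take, in the chart at $y$, the function $\phi=w_1\zeta(w/r,z/r^2)$, with $\zeta$ a cutoff and $r$ small. Then $|\nabla\phi(y)|=1$, $\|\phi\|_2\les r^3$ and $\|\hat L\phi\|_\infty\les1/r$. By \eqref{eq:heat},
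$$|\nabla\hat P_s\phi(y)-\nabla\phi(y)|\le\int_0^s|\nabla\hat P_a\hat L\phi|(y)\,\dd a\le C\sqrt s/r .$$
For $r=2C\sqrt s$ we obtain $\frac12\le|\nabla\hat P_s\phi(y)|\les s^{3/2}\|\nabla_y\hat p_s(\cdot,y)\|_2$ for all small $s$. Hence \eqref{eq:spec} at $t=\eps$ is at least a constant times $\log(1/\eps)$.
\end{proof}

At the scale $\eps$, the second derivatives of $f$ are $O((\log T)^{-1/2})$ at a typical point, but we can only bound their maximum by a small constant. To use both facts we introduce the slowly varying majorant
$$H(y):=\int_\eps^\infty\frac{\dd t}{t^3}\int_M\Big(1+\frac{\rho(y,x)}{\sqrt t}\Big)^{-5}|u_{t/2}(x)-1|\,\mu(\dd x).$$
The identity $u_t-1=\hat P_{t/2}(u_{t/2}-1)$ with \eqref{eq:heat}, and the triangle inequality, give respectively
\begin{equation}\label{eq:H}
|\nabla^2f|+\sqrt\eps\,|\nabla^3f|\le CH,\qquad H(x)\le\Big(1+\frac{\rho(x,y)}{\sqrt\eps}\Big)^5H(y),
\end{equation}
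with $C$ independent of $K$. We set
$$A:=\{\|H\|_\infty\le a_0\}.$$
The constant $a_0\in(0,1)$ depends only on the data, and not on $K$. We choose it so small that, on $A$,
\begin{equation}\label{eq:onA}
|u_\eps-1|=|\hat Lf|\le\tfrac12,\qquad|\nabla f|\ \text{is $\tfrac1{50}$-Lipschitz for $\rho$}.
\end{equation}
As $|\nabla f|\le Ca_0$ on $A$, we may also assume that the boxes $Q_{\Lambda|\nabla f(y)|}$ lie in the chart at $y$, for the finitely many geometric constants $\Lambda$ which occur below.

\begin{lemma}\label{lem:flat}
For fixed $p$ we have $\|H(y)\|_{L^p(\PP)}\les(T\eps)^{-1/2}$. If $K$ is large enough, then $\PP(A^{\mathsf c})\les T^{-2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:box}, $\int(1+\rho(y,\cdot)/\sqrt t)^{-5}\dd\mu\les t^2$. Minkowski's inequality and \eqref{eq:u} give
$$\|H(y)\|_{L^p(\PP)}\le C\Big(\sqrt{\frac p{T\eps}}+\frac p{T\eps}\Big),$$
with $C$ independent of $p$ and $K$. For $p=\log T$ the right side is at most $2C/\sqrt K$. By Markov's inequality, $\PP(H(y)>a_0/32)\le T^{-4}$ if $K$ is large. By \eqref{eq:H}, $A$ holds as soon as $H\le a_0/32$ on a $\sqrt\eps$-net, and there is such a net with $O(\eps^{-2})=O(T^2)$ points.
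\end{proof}

We fix such a $K$. The next step is deterministic. Work on $A$ and in the chart at $y$, and write
$$\nabla f=b_1Y_1+b_2Y_2,\qquad v:=b(0)\in\R^2,\qquad m:=1+|v|/\sqrt\eps,$$
so that $|v|=|\nabla f(y)|$. For a fixed $\Lambda\ge1$, equip the convex set $Q=Q_{\Lambda|v|}$ with the norm
$$\|(w,z)\|_y:=|w|+\frac{|z|}{m\sqrt\eps}.$$
Since $|w|\le\Lambda m\sqrt\eps$ on $Q$, a smooth function $\phi$ has Lipschitz constant at most $C\sup_Q(|\nabla\phi|+m\sqrt\eps\,|R\phi|)$ for this norm. On $Q$ we have $H\les\min\{1,m^5H(y)\}$ and $|\nabla f|\les|v|$. Since $R$ counts as two horizontal derivatives, \eqref{eq:H} gives
\begin{equation}\label{eq:lip}
\Lip_Q(b)\les m\min\{1,m^5H(y)\},\qquad\Lip_Q(F)\les m^7\sqrt\eps\,H(y).
\end{equation}

\begin{lemma}\label{lem:stab}
Let $\Xi(y):=C_1\e^{C_1m}\eps H(y)^2$, with a large constant $C_1\ge1$. On $A$, every horizontal curve $\gamma$ starting at $y$ satisfies
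$$|F(\gamma_s)-F(\Phi_sy)|\le\tfrac12\exc(\gamma)^2+\Xi(y),\qquad s\in[0,1].$$
\end{lemma}

\begin{proof}
Write $\delta=\exc(\gamma)$. By \eqref{eq:onA}, the length $l$ of $\gamma$ satisfies $l\le\delta+|v|+l/50$, so $l\le2(\delta+|v|)$. Likewise the curve $\Phi_sy$ has length at most $2|v|$.

Suppose $\delta\ge|v|$. The values of $|\nabla f|$ at $\gamma_s$ and $\Phi_sy$ then differ by at most $6\delta/50$, and their sum is at most $3\delta$. This proves the claim.

Suppose $\delta<|v|$. Both curves stay in a box $Q_{\Lambda|v|}$. Let $(w,z)$ and $(\bar w,\bar z)$ be the coordinates of $\gamma_s$ and $\Phi_sy$, and let $d_s:=\|(w_s-\bar w_s,z_s-\bar z_s)\|_y$. By \eqref{eq:lip},
$$|\dot w-\dot{\bar w}|\les m\,d_s+|\dot\gamma-\nabla f(\gamma)| .$$
Since both curves are horizontal,
$$|\dot z-\dot{\bar z}|=\tfrac12\big|w\wedge(\dot w-\dot{\bar w})+(w-\bar w)\wedge\dot{\bar w}\big|\les|v|\big(|\dot w-\dot{\bar w}|+d_s\big).$$
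As $|v|\le m\sqrt\eps$, Gronwall's lemma gives $d_s\les\e^{Cm}\delta$. By \eqref{eq:lip} again,
$$|F(\gamma_s)-F(\Phi_sy)|\les m^7\e^{Cm}\sqrt\eps\,H(y)\,\delta ,$$
and we conclude by Young's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:D}]
By \eqref{eq:expgrad} and Lemma \ref{lem:flat}, $\E[\Xi(y)]\les\eps/(T\eps)=1/T$. For a horizontal curve $\gamma$ from $y$ to $x$, expanding the square in the excess gives
\begin{multline*}
\int_0^1|\dot\gamma_s|^2\dd s-2f(x)+2f(y)+\int_0^1F(\Phi_sy)\,\dd s\\=\exc(\gamma)^2+\int_0^1\big(F(\Phi_sy)-F(\gamma_s)\big)\dd s .
\end{multline*}
The left side is at least $D(y,x)$, with equality for a minimizing geodesic of constant speed. So \eqref{eq:D} follows from Lemma \ref{lem:stab}.

By the definition of $D$,
$$\W_2^2(\mu_T,\mu)=S_T+\mathcal D_T-\int_0^1\big(\mu(F\circ\Phi_s)-\mu(F)\big)\dd s .$$
The event $A^{\mathsf c}$ contributes $O(1/T)$ to the expectations of $\W_2^2$ and $S_T$, by Proposition \ref{prop:S} and Lemma \ref{lem:flat}. It remains to bound the last integral on $A$.

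Let $G:=\langle\nabla f,\nabla F\rangle$, so that $\partial_s(F\circ\Phi_s)=G\circ\Phi_s$ and $|G|\les FH$. Integration by parts gives
$$\mu(G)=\mu\big(F(u_\eps-1)\big),\qquad\frac{\dd}{\dd s}\mu(G\circ\Phi_s)=\mu\big((u_\eps-1)\,G\circ\Phi_s\big).$$
On $A$ we have $(\Phi_s)_\#\mu\le2\mu$ for $s\in[0,1]$, by \eqref{eq:onA}. Therefore
$$|\mu(F\circ\Phi_s)-\mu(F)|\le\big|\mu\big(F(u_\eps-1)\big)\big|+C\|u_\eps-1\|_2\,\|FH\|_2 .$$
By \eqref{eq:u}, \eqref{eq:expgrad} and Lemma \ref{lem:flat}, the last term has expectation $O(\eps/(T\eps))=O(1/T)$.

For the cubic term we differentiate in the smoothing time. The function $\mathcal C(t):=\mu(|\nabla f_t|^2(u_t-1))$ tends to zero at infinity, and
$$\mathcal C'(t)=-2\mu\big(\langle\nabla f_t,\nabla u_t\rangle(u_t-1)\big)-\mu\big(\langle\nabla|\nabla f_t|^2,\nabla u_t\rangle\big).$$
Hence $|\mathcal C'(t)|\les\mu(|\nabla f_t|\,|\nabla^2f_t|\,|\nabla u_t|)$. By \eqref{eq:du} and \eqref{eq:expgrad},
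$$\E|\mathcal C(\eps)|\les\int_\eps^\infty\frac{\sqrt\eps}{T\,t^{3/2}}\,\dd t\les\frac1T .$$
This proves \eqref{eq:red}.
\end{proof}

\section{Anisotropic contractivity estimate}\label{sec:contr}

Consider the random Riemannian metric on $M$ given by
$$|\xi|_f^2:=|\xi-\theta(\xi)R|^2+\frac{\theta(\xi)^2}{F+1/T}.$$
Let $\rho_f\le\rho$ be its distance, and $\W_{2,f}$ the corresponding Wasserstein distance. In the Riemannian setting, \cite[Lemma 3.1]{TWZ} bounds the mean cost of smoothing by a multiple of $(\log\log T)/T$. For $\W_{2,f}$ the double logarithm is absent.

\begin{proposition}\label{prop:contr}
We have $\E\big[1_A\W_{2,f}^2(\mu_{T,\eps},\mu_T)\big]\les1/T$.
\end{proposition}

The metric is of no help where $\nabla f$ is small, so we first show that this is unlikely.

\begin{lemma}\label{lem:small}
For all $y\in M$ and $r>0$,
$$\PP\big(|\nabla f(y)|\le r\sqrt\eps\big)\les r+\frac1{r^2T\eps}.$$
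\end{lemma}

\begin{proof}
By Lemma \ref{lem:grad} there is $i$ such that $g:=g_{i,\eps}$ satisfies $\|g\|_{-1}^2\sim\log T$ and $[g]\les\eps^{-1/2}$. The function $\psi:=\int_0^\infty P_sg\,\dd s$ solves $-L\psi=g$, so it is smooth. By \eqref{eq:ultra}, $\|\psi\|_\infty\les[g]$.

We claim that $\|\nabla\psi\|_2\sim\|g\|_{-1}$. The identity $\|\nabla\psi\|_2^2=\mu(g\psi)$ gives $\|\nabla\psi\|_2\le\|g\|_{-1}$. Conversely, write $Z$ in terms of the $E_j$ and $[E_j,E_k]$, and integrate the second order terms by parts once. With \eqref{eq:sob}, this gives $|\mu(\phi Z\psi)|\les\|\nabla\phi\|_2\|\nabla\psi\|_2$ whenever $\mu(\phi)=0$. Hence $\|g\|_{-1}\les\|\nabla\psi\|_2$.

The martingale $\mathcal M_t:=\psi(X_t)-\psi(X_0)+\int_0^tg(X_s)\dd s$ has bracket $\int_0^t\Gamma(X_s)\dd s$, where $\Gamma:=2|\nabla\psi|^2$. By the claim, $\mu(\Gamma)\sim\log T$. For every $x'\in M$,
$$\int_0^1P_s\Gamma(x')\,\dd s=\E^{x'}[\mathcal M_1^2]\les\|\psi\|_\infty^2+[g]^2\les\eps^{-1}.$$
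Put $\bar\Gamma:=\Gamma-\mu(\Gamma)$. Using \eqref{eq:ultra} for $s\ge1$, we get $\sup_{t>0}\|\int_0^tP_s\bar\Gamma\,\dd s\|_\infty\les\eps^{-1}$. By the Markov property,
$$\E\Big[\Big(\int_0^T\bar\Gamma(X_s)\,\dd s\Big)^2\Big]\les\frac1\eps\int_0^TP_s|\bar\Gamma|(x)\,\dd s\les\frac1\eps\Big(\frac1\eps+T\log T\Big)\les T^2 .$$
By the Dambis--Dubins--Schwarz theorem, $\mathcal M_T=W_{\langle\mathcal M\rangle_T}$ for a Brownian motion $W$, and $\langle\mathcal M\rangle_T$ is a stopping time of the time-changed filtration. Thus
$$\E\big[|\mathcal M_T-W_{T\mu(\Gamma)}|^2\big]=\E\big|\langle\mathcal M\rangle_T-T\mu(\Gamma)\big|\les T .$$
So $E_if(y)=\mu_T(g)=N+N'$, where $N:=W_{T\mu(\Gamma)}/T$ is Gaussian with variance of order $\eps$, and $\E[N'^2]\les1/T$. If $|\nabla f(y)|\le r\sqrt\eps$, then $|N|\le2r\sqrt\eps$ or $|N'|>r\sqrt\eps$. The lemma follows.
\end{proof}

The next lemma replaces most of the horizontal flux $\nabla u_t$ by a flux in the Reeb direction. It gains a power of $t/\eps$ over \eqref{eq:du}.

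\begin{lemma}\label{lem:flux}
For $t\in[1/T,\eps]$ there is a random vector field $J_t$, smooth in $(t,y)$, such that $\dv J_t=\hat Lu_t$ and
$$\big\|1_A\,|J_t(y)|_f\big\|_{L^2(\PP)}\les\frac1{t\sqrt T}\Big(\frac t\eps\Big)^{1/24},\qquad y\in M .$$
\end{lemma}

\begin{proof}
Set
$$\tau:=(t/\eps)^{1/6}\le1,\qquad\sigma:=t/\tau=\tau^5\eps,\qquad\alpha:=1/(t\sqrt T).$$
Let $\Psi_s$ be the flow of $R$. It preserves $\ker\theta$, so the fields $[R,E_i]$ are horizontal. Define
$$a_i:=E_iu_t,\qquad\bar a_i:=\frac1\sigma\int_0^\sigma a_i\circ\Psi_s\,\dd s,\qquad h_i:=-\int_0^\sigma\Big(1-\frac s\sigma\Big)a_i\circ\Psi_s\,\dd s .$$
Then $Rh_i=a_i-\bar a_i$. Since $|\nabla(a_i\circ\Psi_s)|\les|\nabla a_i|\circ\Psi_s$, the bounds \eqref{eq:du} give, at every point,
\begin{equation}\label{eq:ah}
\|a_i\|_{L^4(\PP)}\les\alpha,\qquad\|h_i\|_{L^2(\PP)}\les\sigma\alpha,\qquad\|\nabla h_i\|_{L^2(\PP)}\les\sigma\alpha/\sqrt t .
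\end{equation}

The average $\bar a_i$ is smaller than $a_i$. Indeed $\bar a_i(y)=\mu_T(g)$, where
$$g(x):=\frac1\sigma\int_0^\sigma\big(E_i\hat p_t(x,\cdot)\big)(\Psi_sy)\,\dd s,$$
and $\|g\|_1\les t^{-1/2}$. Given $x$, let $s_0\in[0,\sigma]$ minimize $\rho(x,\Psi_sy)$. By \eqref{eq:box},
$$|s-s_0|^{1/2}\les\rho(\Psi_sy,\Psi_{s_0}y)\le2\rho(x,\Psi_sy).$$
So \eqref{eq:heat} gives $\|g\|_\infty\les t^{-5/2}\,t/\sigma=\tau t^{-5/2}$. By \eqref{eq:interp}, \eqref{eq:mom} and $t\ge1/T$,
\begin{equation}\label{eq:abar}
\|\bar a_i(y)\|_{L^2(\PP)}\les\tau^{1/4}T^{-1/2}t^{-1}+\tau^{1/2}T^{-1}t^{-3/2}\les\tau^{1/4}\alpha .
\end{equation}

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and let $\chi:=\chi_0(|\nabla f|/(\tau\sqrt\eps))$. By \eqref{eq:H}, on $A$,
\begin{equation}\label{eq:chi}
|\nabla\chi|\les\frac1{\tau\sqrt\eps}\le\frac1{\sqrt t},\qquad|R\chi|\les\frac1{\tau\eps}.
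\end{equation}
Since $1/(T\eps)\le\tau^6$, Lemma \ref{lem:small} gives $\PP(\chi(y)\ne1)\les\tau$.

We now put $B:=\chi\sum_ih_iE_i$ and
$$J_t:=\nabla u_t-[R,B]-(\dv R)B+(\dv B)R .$$
Because $\dv[R,B]=R\,\dv B-B\,\dv R$, the last three terms together are divergence-free. Hence $\dv J_t=\hat Lu_t$. The horizontal part of $J_t$ is
$$\sum_i\Big((1-\chi)a_i+\chi\bar a_i-(R\chi)h_i\Big)E_i-\chi\sum_ih_i\Big([R,E_i]+(\dv R)E_i\Big).$$
By H\"older's inequality and \eqref{eq:ah}--\eqref{eq:chi}, its $L^2(\PP)$ norm on $A$ is at most a constant times
$$\alpha\Big(\tau^{1/4}+\tau^{1/4}+\frac\sigma{\tau\eps}+\sigma\Big)\les\tau^{1/4}\alpha .$$
The Reeb component $\theta(J_t)=\dv B$ vanishes where $|\nabla f|<\tau\sqrt\eps$. Therefore
$$\Big\|1_A\frac{\theta(J_t)}{\sqrt{F+1/T}}\Big\|_{L^2(\PP)}\les\frac1{\tau\sqrt\eps}\cdot\frac{\sigma\alpha}{\sqrt t}=\tau\alpha .$$
As $\tau^{1/4}=(t/\eps)^{1/24}$, the proof is complete.
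\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:contr}]
Since $\rho_f\le\rho$, the coupling given by the heat kernel and \eqref{eq:heat} yield
$$\W_{2,f}^2(\mu_{T,1/T},\mu_T)\le\sup_{x'}\int_M\rho(x',y)^2\,\hat p_{1/T}(x',y)\,\mu(\dd y)\les\frac1T .$$
The field $J:=\int_{1/T}^\eps J_t\,\dd t$ satisfies $\dv J=u_\eps-u_{1/T}$. By Lemma \ref{lem:flux},
$$\E\big[1_A\mu(|J|_f^2)\big]^{1/2}\les\frac1{\sqrt T}\int_0^\eps\Big(\frac t\eps\Big)^{1/24}\frac{\dd t}t\les\frac1{\sqrt T}.$$
We conclude with the flux version of Ledoux's bound \cite{Le}. On $A$, the densities $\varrho_s:=(1-s)u_\eps+su_{1/T}$ are at least $(1-s)/2$, and they solve $\partial_s\varrho_s+\dv J=0$. Following the flow of $J/\varrho_s$ up to a time $s<1$ and letting $s\to1$, we get
$$\W_{2,f}(\mu_{T,\eps},\mu_{T,1/T})\le\int_0^1\mu\big(|J|_f^2/\varrho_s\big)^{1/2}\dd s\le2\sqrt2\,\mu(|J|_f^2)^{1/2}.$$
The triangle inequality finishes the proof.
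\end{proof}

\section{Proof of Theorem \ref{T1}}\label{sec:proof}

By Theorem \ref{T2} and Propositions \ref{prop:S} and \ref{prop:D}, it is enough to show that
\begin{equation}\label{eq:goal}
\E[1_A\mathcal D_T]\le C/T .
\end{equation}
The link with Section \ref{sec:contr} is that $\rho_f$ controls the excess needed to move the endpoint of a horizontal curve.

\begin{lemma}\label{lem:steer}
On $A$, let $\gamma$ be a horizontal curve from $y$ to $y'$, and let $x\in M$. Then there is a horizontal curve $\tilde\gamma$ from $y$ to $x$ with $\exc(\tilde\gamma)\les\delta$, where
$$\delta:=\exc(\gamma)+\rho_f(y',x)+\Xi(y)^{1/2}+T^{-1/2}.$$
\end{lemma}

\begin{proof}
We use the notation $b,v,m$ of \eqref{eq:lip}, and put $r:=|v|+\delta$. By \eqref{eq:onA}, a minimizing geodesic from $y$ to $x$ has excess at most $2\rho(y,x)+|v|$. This proves the lemma when $\delta$ exceeds a small constant. Since $|v|\le Ca_0$, we may assume that $r$ is small and work in the chart at $y$.

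The curve $\gamma$ has length at most $2r$, so $y'\in Q_{Cr}$. Let $\eta$ be a $\rho_f$-minimizing geodesic from $y'$ to $x$, and let $\Lambda\ge1$. On $Q_{\Lambda r}$ we have $\sqrt{F+1/T}\le C\Lambda r$. So, while $\eta$ stays in this box, its coordinates satisfy
$$|\dot w|\le C|\dot\eta|_f,\qquad|\dot z|\le|\theta(\dot\eta)|+|w||\dot w|\le C\Lambda r|\dot\eta|_f,$$
with $C$ independent of $\Lambda$. Its length is at most $\delta\le r$, so $|w|\le Cr$ and $|z|\le C\Lambda r^2$ along this part of $\eta$. For a large fixed $\Lambda$, the curve therefore never reaches the boundary of $Q_{\Lambda r}$. We obtain
\begin{equation}\label{eq:end}
|w(x)-w(y')|\les\delta,\qquad|z(x)-z(y')|\les r\delta,\qquad\rho(y,x)\les r .
\end{equation}
Let $c_1\in(0,1)$ be a small constant. If $\delta\ge c_1|v|$, then $r\les\delta$, and a minimizing geodesic again has the required excess.

Suppose that $\delta<c_1|v|$. By \eqref{eq:lip}, on any box $Q_{\Lambda|v|}$ with $\Lambda$ fixed,
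\begin{equation}\label{eq:bv}
|b-v|\les m^7\sqrt\eps\,H(y)\les\Xi(y)^{1/2}\le\delta .
\end{equation}
Hence the planar projection $\omega$ of $\gamma$ satisfies $\|\dot\omega-v\|_{L^2(0,1)}\les\delta$. The horizontal lift of a planar curve $\omega$ from the origin ends at height $\mathcal A(\omega):=\frac12\int_0^1\omega\wedge\dot\omega\,\dd s$. For our curve, $\mathcal A(\omega)=z(y')$.

We first correct the planar endpoint, setting $\omega'_s:=\omega_s+s(w(x)-w(y'))$. By \eqref{eq:end},
$$\|\dot\omega'-v\|_{L^2(0,1)}\les\delta,\qquad|\mathcal A(\omega')-z(x)|\les|v|\delta .$$
Next we correct the height. Let $n$ be the unit vector with $n\wedge v=|v|$, and set $\tilde\omega_s:=\omega'_s+h\,s(1-s)\,n$ for $h\in\R$. Integrating by parts and using $n\wedge n=0$,
$$\mathcal A(\tilde\omega)=\mathcal A(\omega')+h\int_0^1s(1-s)\,n\wedge\dot\omega'_s\,\dd s .$$
The last integral is at least $|v|/6-C\delta\ge|v|/12$ if $c_1$ is small. So there is $h$ with $|h|\les\delta$ and $\mathcal A(\tilde\omega)=z(x)$. The horizontal lift $\tilde\gamma$ of $\tilde\omega$ joins $y$ to $x$ inside a box $Q_{\Lambda|v|}$, and $\|\dot{\tilde\omega}-v\|_{L^2(0,1)}\les\delta$. By \eqref{eq:bv}, $\exc(\tilde\gamma)\les\delta$.
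\end{proof}

We now prove \eqref{eq:goal}. On $A$, let $\varrho_s:=1+s(u_\eps-1)\ge1/2$, and let $\gamma^y$ be the integral curve from $y$ of the horizontal field $\nabla f/\varrho_s$. This is the Dacorogna--Moser flow used in \cite{AST,AG,TWZ}. Since $\partial_s\varrho_s+\dv\nabla f=0$, the map $y\mapsto\gamma_s^y$ sends $\mu$ to $\varrho_s\mu$. Consequently
$$\int_M\exc(\gamma^y)^2\,\mu(\dd y)=\int_0^1\mu\Big(F\,\frac{(1-\varrho_s)^2}{\varrho_s}\Big)\dd s\le2\mu\big(F(u_\eps-1)^2\big).$$
The endpoint $\gamma_1^y$ has law $\mu_{T,\eps}$ under $\mu$. We glue the map $y\mapsto\gamma_1^y$ with a $\W_{2,f}$-optimal coupling of $\mu_{T,\eps}$ and $\mu_T$. Applying \eqref{eq:D} and Lemma \ref{lem:steer} to the resulting coupling gives, on $A$,
$$\mathcal D_T\le C\Big(\mu\big(F(u_\eps-1)^2\big)+\W_{2,f}^2(\mu_{T,\eps},\mu_T)+\mu(\Xi)+\frac1T\Big).$$
The first term has expectation $O(\eps/(T\eps))=O(1/T)$, by \eqref{eq:u} and \eqref{eq:expgrad}. The second and third terms have expectation $O(1/T)$ on $A$, by Propositions \ref{prop:contr} and \ref{prop:D}. This proves \eqref{eq:goal}. No constant depended on the starting point, so Theorem \ref{T1} follows. \qed

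\begin{remark}\label{rem:riem}
On a closed connected Riemannian four-manifold with smooth $V$ and $Z$, the same argument improves the right side of \eqref{eq:TWZ} to $\log\log T/\log T$.

Indeed, \eqref{eq:heat}--\eqref{eq:ultra} hold there as well. Use normal coordinates $w\in\R^4$ and delete the variable $z$ everywhere. In Lemma \ref{lem:trace} the model kernel is then Gaussian and $Z$ is of lower order, so the main term is $\e^{-V(y)}(4\pi(s+t))^{-2}$. Section \ref{sec:lin} thus holds with $\vol(M)/(8\pi^2)$ in place of $\cost(Z)$. Lemma \ref{lem:steer} holds with $\rho_f=\rho$, and needs no height correction. In the proof of Proposition \ref{prop:contr} take $J_t=\nabla u_t$. As in \cite[Lemma 3.1]{TWZ}, the spectral theorem gives $\mu(|J|^2)\le\int_{2/T}^{2\eps}I(t)\,\dd t$, whose expectation is $O((\log\log T)/T)$ by \eqref{eq:I}. So \eqref{eq:goal} holds with $C(\log\log T)/T$ on the right, which gives the stated bound.
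\end{remark}

\end{document}
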